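# Provable Fast Rates for Expert Advice in Sublinear Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction with expert advice asks a learner to do nearly as well as the best of $N$ experts over $T$ rounds. For mixable losses, such as the log loss and the squared loss, regret $O(\log N)$ is achievable by storing one weight per expert. With $S\ll N$ bits of memory, the best general guarantee known to us is $\widetilde O(\sqrt{NT/S})$, which makes no use of mixability. We show that the fast rate survives the memory constraint. For every mixable loss and every oblivious sequence, our algorithm has regret $\widetilde O(N/S)$ with high probability, simultaneously on all time intervals. Polylogarithmic memory already suffices for this bound. A lower bound for the log and squared losses shows that the trade-off is optimal up to logarithmic factors. For linear losses, the result gives regret $\widetilde O(\sqrt{NL^*/S}+N/S)$, where $L^*$ is the loss of the best expert.

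## 1 Introduction

Combining the forecasts of many experts is a basic task of online learning. The achievable regret depends on the loss. For linear losses it is of order $\sqrt{T\log N}$. For mixable losses, the aggregating algorithm has regret $O(\log N)$ (Vovk, 1990; 1998). This fast rate underlies sequential probability assignment and model aggregation.

The classical algorithms keep a statistic for every expert, which is infeasible when $N$ is large. Srinivas et al. (2022) therefore asked what can be achieved with sublinear memory. Following Peng and Zhang (2023), Peng and Rubinstein (2023) answered the question for linear losses. With memory $S$, the optimal regret against an oblivious adversary is $\sqrt{NT/S}$ up to logarithmic factors.

For mixable losses this leaves a wide gap. Full memory gives a regret that does not depend on $T$, while the general sublinear-memory bounds grow like $\sqrt T$ or faster. To our knowledge, it has been open whether polynomial growth in $T$ can be avoided. The difficulty is eviction: experts that look good for a while can displace one whose advantage is small but lasting.

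This paper determines the trade-off up to logarithmic factors. We build a stack of forecasters, each of which treats the one below as its teacher. Mixability ensures that a student is never much worse than its teacher. It is therefore enough for each student to remove a $1/O(\log T)$ fraction of the teacher's regret. This weaker goal permits a simple eviction rule. An expert that has gained a lot over the teacher occasionally clears out all experts with comparable or smaller gains. If such resets are frequent, the student profits from the experts that cause them. If they are rare, a sampled copy of the best expert survives long enough to be useful.

We make three contributions. (1) We give an algorithm with regret $\widetilde O(N/S)$ for every mixable loss, bounded or not. The guarantee holds on all intervals, and it improves to $\widetilde O(1+N/(qS))$ against the $q$-th best expert. (2) We prove a lower bound that matches it up to logarithmic factors, even for i.i.d. well-specified data. (3) We derive small-loss and gap-dependent bounds for linear losses, which refine the worst-case bound of Peng and Rubinstein (2023).

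## 2 Related Work

**Experts with bounded memory.** Srinivas et al. (2022) proved that regret $\epsilon T$ for linear losses requires $\Omega(N/(\epsilon^2T))$ bits. They gave algorithms for random-order streams and for streams whose best expert makes very few mistakes. Peng and Zhang (2023) obtained sublinear regret in sublinear memory for arbitrary oblivious sequences. Their trade-off was improved by Aamand et al. (2023) and made nearly tight by Peng and Rubinstein (2023), which is the closest earlier work. Woodruff et al. (2023) studied deterministic and robust algorithms.

We use three ideas from this literature. Peng and Zhang (2023) bootstrap a weak algorithm through several layers. They also analyze eviction by asking what would happen if the best expert were sampled at a given time. Peng and Rubinstein (2023) let a random subset of the pool decide evictions, which limits the influence of any one expert.

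**Fast rates with limited resources.** Saad and Blanchard (2023) obtain constant regret for exp-concave losses while consulting few experts per round, but they maintain statistics for all experts. Logarithmic regret without storing the data is known for logistic regression (Jézéquel et al., 2020) and portfolio selection (Zimmert et al., 2022; arXiv:2612.38058). Those methods use memory at least linear in the dimension, which here is $N$.

**Tools.** Our weight update is a rounded form of Fixed Share (Herbster and Warmuth, 1998), whose interval regret was studied by Adamskiy et al. (2016). Dyadic covering is standard in adaptive online learning (Daniely et al., 2015). Capturing a logarithmic fraction of the best gain is the goal of the winner-picking problem of Awerbuch et al. (1996). Our lower bound adapts the hide-and-seek argument of Shamir (2014). Section 5.2 uses the doubling scheme of van Erven et al. (2011) and the variance analysis of de Rooij et al. (2014).

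## 3 Problem Setup

There are $N\ge2$ experts and $T\ge2$ rounds. In round $t$, expert $i$ predicts $f_{t,i}$, the learner predicts $\hat f_t$, and an outcome $y_t$ is revealed. The loss $\ell$ takes values in $[0,\infty]$. The adversary is *oblivious*: the advice and outcomes are arbitrary but fixed in advance.

For an interval $I\subseteq[T]$, let $\widehat L(I)=\sum_{t\in I}\ell(\hat f_t,y_t)$. Let $L_{(q)}(I)$ be the $q$-th smallest total loss of an expert on $I$. The usual regret is $\widehat L([T])-L_{(1)}([T])$.

**Memory.** An *$S$-bit learner* carries at most $S$ bits from one round to the next. Within a round it can read that round's data and toss fresh coins. Our algorithms do not use a stored random string. Our lower bound holds even if such a string is provided for free.

**Mixable losses.** The loss is *$\eta$-mixable* if, for all predictions $f_1,\dots,f_N$ and every probability vector $w$, some prediction $\hat f$ satisfies
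$$
\ell(\hat f,y)\le-\frac1\eta\ln\sum_i w_ie^{-\eta\ell(f_i,y)}\qquad\text{for all }y. \tag{1}
$$
The log loss is $1$-mixable, and the squared loss on $[0,1]$ is $2$-mixable.

**Mix loss.** Most of the analysis concerns an auxiliary game. By padding, assume that $T$ is a power of two, and put
$$
J=1+\log_2T,\qquad b=\lceil\ln(NT)\rceil .
$$
In round $t$, the learner chooses a probability vector $w_t$ on $[N]$. It then observes $z_t\in[0,b]^N$, fixed in advance, and pays
$$
\operatorname{mix}(w_t,z_t)=-\ln\sum_i w_{t,i}e^{-z_{t,i}}\in[0,b].
$$
We write $R_{I,q}(w)$ for its total mix loss on $I$ minus the $q$-th smallest of the sums $\sum_{t\in I}z_{t,i}$.

Throughout, $\delta\in(0,1/2]$ is a failure probability and $\lambda=\ln(NT/\delta)$. The letter $C$ denotes a sufficiently large absolute constant, and $\widetilde O$ hides powers of $\lambda$.

## 4 Theoretical Analysis

We first relate two consecutive forecasters in the mix-loss game. Algorithm 1 in Section 5.3 receives a teacher's weights $v_t$ online and produces a student's weights $w_t$. It stores a pool of sampled experts, which we call *copies*. Its parameter is an integer $K\ge J+2$, and we set
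$$
c=1+\ln(2KT^2),\qquad a=4c+b .
$$

**Lemma 1.** *Fix any teacher sequence $v_1,\dots,v_T$, any interval $I$ and any $q\in[N]$. Define*
$$
\alpha=1-\frac1{480J},\qquad \beta_q=120Ja\Big(J+\frac N{qK}\Big).
$$
*The student has the following properties.*

1. *Always, $R_{I,q}(w)\le R_{I,q}(v)+c$.*
2. *If $R_{I,q}(v)\ge\beta_q$, then $\mathbb E\max\{R_{I,q}(w),0\}\le\alpha R_{I,q}(v)$.*
3. *For every integer $n\ge1$, with probability at least $1-2KTJe^{-n/(16J)}$, the pool holds at most $J(K+n)$ copies at the end of every round. Each copy takes $O(\log(NKT))$ bits.*

All proofs are in the appendix. Lemma 1 makes no assumption on the teacher, so each student can teach the next. Regret above $\beta_q$ then decays geometrically along the stack, and $O(\lambda^2)$ levels suffice.

**Proposition 1.** *For every $S\ge C\lambda^6$, there is an $S$-bit learner for the mix-loss game such that, with probability at least $1-\delta$,*
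$$
R_{I,q}(w)\le C\Big(\frac{\lambda^6N}{qS}+\lambda^3\Big)\qquad\text{for all intervals }I\text{ and all }q\in[N].
$$

A smoothing step transfers this guarantee to arbitrary mixable losses and gives the first half of our main result.

**Theorem 1.** *The regret of memory-bounded learners obeys the following bounds.*

*(1) Upper bound: Let $\ell$ be $\eta$-mixable and let $S\ge C\lambda^6$. There is an $S$-bit learner such that, on every oblivious sequence, with probability at least $1-\delta$,*
$$
\widehat L(I)\le L_{(q)}(I)+\frac C\eta\Big(\frac{\lambda^6N}{qS}+\lambda^3\Big)\qquad\text{for all intervals }I\text{ and all }q\in[N].
$$
*For $\delta=1/T$, the bound also holds in expectation for each $I$ and $q$.*

*(2) Lower bound: Let $\ell$ be the log loss or the squared loss with binary outcomes. For every $S\ge1$, every $q\in[N]$ and every $S$-bit learner, some oblivious sequence satisfies*
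$$
\mathbb E\,\widehat L([T])-L_{(q)}([T])\ge\frac1{64}\min\Big\{T,\Big\lfloor\frac N{1024\,qS}\Big\rfloor\Big\}.
$$

Take $q=1$ and $\delta=1/T$, and suppose that $C\lambda^6\le S\le N/1024$ and $T\ge N/S$. The minimax regret for both losses is then $N/S$ up to factors polylogarithmic in $NT$. In particular, $O(\log^6(NT))$ bits suffice for regret $O(N+\log^3(NT))$.

## 5 Further Discussion on the Memory–Regret Trade-off

### 5.1 Consequences for mixable losses

In both examples, $\eta$ is a constant and $C\lambda^6\le S\le N$.

**Example 1.** Suppose that the comparator may switch experts $k$ times. Summing Theorem 1 over its $k+1$ intervals gives regret $\widetilde O((k+1)N/S)$. The learner needs to know neither $k$ nor the switching times.

**Example 2.** Suppose that the experts are $N$ fixed models and the data are i.i.d. Freeze the learner's state at a uniformly random round. The resulting predictor has expected excess risk $\widetilde O(N/(ST))$ over the best model, because its expected risk is $\mathbb E\widehat L([T])/T$. No model needs to be correct.

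The assumption of obliviousness matters. Against adaptive adversaries, roughly $\sqrt N$ memory is necessary for $o(T)$ regret under linear losses (Peng and Rubinstein, 2023). By the reduction in the next subsection, Proposition 1 cannot hold in that setting.

### 5.2 Adaptive learning rates for linear losses

Now let $\ell_t\in[0,1]^N$ be an oblivious sequence of loss vectors. The learner pays $\langle w_t,\ell_t\rangle$, the expected loss of an expert drawn from $w_t$. We run the mix-loss learner on $z_t=\eta\ell_t$ and halve $\eta$ when the two losses drift too far apart. Define
$$
L^*=\min_i\sum_t\ell_{t,i},\qquad \mathcal V=\sum_t\operatorname{Var}_{i\sim w_t}(\ell_{t,i}).
$$

**Theorem 2.** *Let $S\ge C\lambda^6$ and $\Gamma=C(\lambda^6N/S+\lambda^3)$. There is an $S$-bit learner such that, with probability at least $1-\delta$,*
$$
\sum_t\langle w_t,\ell_t\rangle-L^*\le16\sqrt{\Gamma\mathcal V}+8\Gamma .
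$$
*On this event its regret is $O(\sqrt{\Gamma L^*}+\Gamma)$.*

*Suppose further that the vectors $\ell_t$ are i.i.d. and that the mean loss of expert $i^*$ is smaller than every other mean by at least $\Delta>0$. With $\delta=1/T$, the same learner has expected regret $O(\Gamma/\Delta)$ against $i^*$.*

The learner knows neither $L^*$ nor $\Delta$. Since both $L^*$ and the regret are at most $T$, Theorem 2 recovers the bound $\widetilde O(\sqrt{NT/S})$ for $S\le N$. It improves that bound when the best expert has small loss or a stochastic advantage.

### 5.3 Stacked students with Random Resets (SRR)

A *dyadic interval* is a set $\{r2^j+1,\dots,(r+1)2^j\}\subseteq[T]$ with integers $r,j\ge0$. There are $2T-1$ such intervals, and each round belongs to $J$ of them. Put
$$
\varepsilon=\frac1{2KT^2},\qquad a_j=2^{j-1}a\quad(j\ge1),\qquad
g_{t,i}=\frac{\big\lfloor T\big(\operatorname{mix}(v_t,z_t)-z_{t,i}\big)\big\rfloor}{T}.
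$$
Thus $g_{t,i}\in[-b,b]$ is the rounded gain of expert $i$ over the teacher. We write $e_i$ for the point mass on expert $i$.

> **Algorithm 1: One level of SRR**
>
> **Input:** the parameter $K$, and the teacher's weights $v_t$, supplied online.
>
> Start with an empty pool. In round $t=1,\dots,T$:
>
> 1. **Sample.** For each dyadic interval $D$ that starts at $t$, add $K$ copies. Each copy $k$ has an independent uniform identity $i(k)\in[N]$, score $0$, rank $0$, deadline $\max D$ and weight $u(k)=\varepsilon$.
> 2. **Predict.** Give the teacher the weight $u(0)=1-\sum_k u(k)$. Output $w_t=u(0)v_t+\sum_k u(k)e_{i(k)}$ and observe $z_t$.
> 3. **Reweight.** For each copy, compute $\tilde u(k)=u(k)\exp(\operatorname{mix}(w_t,z_t)-z_{t,i(k)})$. Replace $u(k)$ by the smallest multiple of $\varepsilon$ strictly greater than $(1-1/T)\tilde u(k)$.
> 4. **Promote.** Add $g_{t,i(k)}$ to the score of each copy $k$. A copy of rank $j-1$ whose score is at least $a_j$ moves to rank $j$ and tosses a coin with heads probability $1/(16J)$. If any such coin is heads, round $t$ has a *$j$-reset*.
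> 5. **Evict.** For each $j$ such that the round has a $j$-reset, remove all copies of rank at most $j$. Also remove all copies of rank $0$ whose deadline is $t$.

SRR runs independent levels of Algorithm 1 side by side. The first teacher always plays $e_1$, every level teaches the next, and the top level supplies the prediction. Only the losses of expert $1$ and of the experts in the pools are read.

Scores are measured against the teacher, which is unaffected by the student's randomness. Moreover, most copies would toss tails at every rank, and such copies have no influence on any eviction. These two facts let us identify good times to sample the best expert before revealing whether it was sampled.

## 6 Conclusion

Fast rates for mixable losses are compatible with very small memory. Against oblivious sequences, $S$ bits give regret $\widetilde O(N/S)$, and this is optimal up to logarithmic factors for the log and squared losses. The same algorithm yields small-loss and gap-dependent bounds for linear losses. We have not optimized the powers of $\lambda$, and we do not know whether any dependence on $\log T$ is necessary.

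# Appendix

## A Proof of Lemma 1

For an interval $I'$, define the student's gain over the teacher by
$$
V(I')=\sum_{t\in I'}\big(\operatorname{mix}(v_t,z_t)-\operatorname{mix}(w_t,z_t)\big).
$$
Then $R_{I,q}(w)=R_{I,q}(v)-V(I)$.

A score rises by at most $b\le a$ per round, and consecutive thresholds differ by at least $a$. By induction, after the promotion step, every score ever held by a copy of rank $j$ is less than $a_{j+1}$. Scores never exceed $aT=a_J$, so ranks never exceed $J$.

### A.1 The student follows the teacher and every copy

Let $u_t$ be the weights used in round $t$, and let $\tilde u_t$ be the values computed in the reweighting step. Extend the latter to the teacher by
$$
\tilde u_t(0)=u_t(0)\exp\big(\operatorname{mix}(w_t,z_t)-\operatorname{mix}(v_t,z_t)\big).
$$
If $u_t$ is a probability vector, then so is $\tilde u_t$.

At most $2KT-1$ copies are ever created. Rounding and new copies therefore add at most $(2KT-1)\varepsilon=1/T-\varepsilon$ to the total weight of the copies. Hence $u_1(0)\ge\varepsilon$ and
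$$
u_{t+1}(0)\ge1-\Big(1-\frac1T\Big)\big(1-\tilde u_t(0)\big)-\Big(\frac1T-\varepsilon\Big)=\Big(1-\frac1T\Big)\tilde u_t(0)+\varepsilon .
$$
By induction, every $u_t$ is a probability vector with all entries at least $\varepsilon$. The teacher and every surviving copy also satisfy $u_{t+1}(k)\ge(1-1/T)\tilde u_t(k)$.

Let $k$ be the teacher or a copy that is present throughout $I'=[t_1,t_2]$, and let $\zeta_t$ be its loss in round $t$. Then
$$
1\ge\tilde u_{t_2}(k)\ge\varepsilon\Big(1-\frac1T\Big)^{T-1}\exp\Big(\sum_{t\in I'}\big(\operatorname{mix}(w_t,z_t)-\zeta_t\big)\Big).
$$
Since $(1-1/T)^{T-1}\ge1/e$, the sum is at most $c$. Consequently,
$$
V(I')\ge-c\quad\text{for every interval }I', \tag{2}
$$
$$
V(I')\ge\sum_{t\in I'}g_{t,i}-c\quad\text{if one copy of expert }i\text{ is present throughout }I'. \tag{3}
$$
Inequality (2) proves part 1.

### A.2 The student removes a fraction of the regret

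Write $I=\{s+1,\dots,s'\}$ and $G=R_{I,q}(v)\ge\beta_q$. Put
$$
\theta=\frac G{120J},\qquad B=3Ja .
$$
Since $J\ge2$, we have
$$
\theta\ge2a\ge8c,\qquad \frac GB\ge40\Big(J+\frac N{qK}\Big). \tag{4}
$$
Let $F$ be the event that $V(I)<\theta-3c$. We show that $\Pr(F)\le1/2$.

**Step 1: On $F$, resets are rare.** Let $t_1<\dots<t_{n_j}$ be the rounds of $I$ that have a $j$-reset. For $r\ge2$, consider a copy that causes the $j$-reset at $t_r$. Its rank was below $j$ in all earlier rounds, so it could not have survived round $t_{r-1}$. Its lifetime is therefore contained in $(t_{r-1},t_r]$, and its final score is at least $a_j$.

If $n_j\ge1$, split $I$ into these $n_j-1$ disjoint lifetimes and at most $n_j$ other intervals. By (2), (3) and $a_j\ge4c$,
$$
V(I)\ge(n_j-1)(a_j-c)-n_jc\ge\frac{(n_j-1)a_j}2-c .
$$
Thus, on $F$,
$$
n_j\le1+\frac{2\theta}{a_j}\qquad\text{for all }j\in[J]. \tag{5}
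$$

**Step 2: Each good expert has many entry intervals.** Let $Q$ be a set of $q$ experts with the smallest total losses on $I$. For $i\in Q$ and $s\le t\le s'$, define
$$
h_i(t)=\sum_{s<r\le t}g_{r,i},\qquad H_i(t)=\max_{s\le r\le t}h_i(r).
$$
Rounding costs at most $1$ in total, so $h_i(s')\ge G-1$.

Let $m=\lfloor G/(2B)\rfloor$. For $0\le k\le m$, let $\tau_{i,k}$ be the first $t\ge s$ with $h_i(t)\ge kB$. These times exist because $mB\le G/2\le G-1$. They satisfy $h_i(\tau_{i,k})\le kB+a$, so they are strictly increasing in $k$.

For $k\ge1$, the gain of expert $i$ on $(\tau_{i,k-1},\tau_{i,k}]$ is at least $B-a\ge2Ja$. Every interval is a disjoint union of at most $2J$ dyadic intervals. We can therefore fix a dyadic interval
$$
D_{i,k}\subseteq(\tau_{i,k-1},\tau_{i,k}]\qquad\text{with}\qquad\sum_{t\in D_{i,k}}g_{t,i}\ge a .
$$
These intervals do not depend on the student's randomness. For each $i$, they are pairwise disjoint.

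Call a pair $(i,k)\in Q\times[m]$ *blocked* if, for some $j$, some round $t\in I$ has a $j$-reset and satisfies
$$
(k-1)B\le H_i(t)<kB+\min\{2a_j,\theta\}. \tag{6}
$$
Otherwise call it *free*.

**Step 3: On $F$, many pairs are free.** Fix $i\in Q$. For given $t$ and $j$, at most $2+\min\{2a_j,\theta\}/B$ integers $k$ satisfy (6). By (5), the number of blocked pairs $(i,k)$ is at most
$$
\sum_{j=1}^J\Big[2+\frac\theta B+\frac{2\theta}{a_j}\Big(2+\frac{2a_j}B\Big)\Big]
\le2J+\frac{5J\theta}B+\frac{8\theta}a
=2J+\frac{29J\theta}B
\le2J+\frac G{4B}.
$$
By (4), on $F$ each $i\in Q$ has at least
$$
\frac G{2B}-1-2J-\frac G{4B}\ge\frac G{8B} \tag{7}
$$
free pairs.

**Step 4: On $F$, no free pair is sampled.** Suppose that $F$ holds and that some copy created for $D_{i,k}$ has identity $i$. We show that $(i,k)$ is blocked.

Let $t_0=\min D_{i,k}$. Since $t_0\le\tau_{i,k}$, we have $H_i(t_0-1)<kB$. If the copy is present in a round $t\in I$, its score after that round is $h_i(t)-h_i(t_0-1)$. Apply (3) on $[t_0,t]$ and (2) on the two remaining parts of $I$. This shows that the score is at most $V(I)+3c<\theta$.

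If the copy were present in round $s'$, its score would be at least $G-1-kB\ge G/2-1\ge\theta$. It is therefore removed in an earlier round $t\in I$. The cause is not its deadline, because at the deadline its score would be at least $a=a_1$ and its rank would be positive.

So it is removed by a $j$-reset for some $j$. Its rank is then at most $j$, and all its scores have been below $a_{j+1}=2a_j$. They have also been below $\theta$. It follows that
$$
H_i(t)<kB+\min\{2a_j,\theta\}.
$$
Since $t>\tau_{i,k-1}$, we also have $H_i(t)\ge(k-1)B$. Thus (6) holds.

**Step 5: Many free pairs are unlikely to be missed.** For the analysis, draw in advance the identity of every copy and its $J$ coins, one for each rank. All these variables are independent. Call a copy *silent* if all its coins are tails. Let $\mathcal G$ be the $\sigma$-field generated by all coins and by the identities of the copies that are not silent.

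Because the teacher is fixed, the score, rank and removal time of a copy depend only on its dyadic interval, its identity and the resets. Silent copies never cause a reset. By induction on the round, all resets are $\mathcal G$-measurable. Hence so is the set of free pairs. Given $\mathcal G$, the identities of the silent copies are independent and uniform.

A copy fails to be silent with probability at most $1/16$. For a given dyadic interval, more than $K/2$ of its copies fail to be silent with probability at most $2^K16^{-K/2}=2^{-K}$. Let $E_1$ be the event that every dyadic interval has at least $K/2$ silent copies. There are fewer than $2^J$ dyadic intervals and $K\ge J+2$, so $\Pr(E_1^c)\le1/4$.

Let $E_2$ be the event that at least $qG/(8B)$ pairs are free. Both $E_1$ and $E_2$ belong to $\mathcal G$, and $F\subseteq E_2$ by (7).

For a dyadic interval $D$, let $Q_D$ be the set of $i\in Q$ such that $D=D_{i,k}$ for some free pair $(i,k)$. Then $\sum_D|Q_D|$ is the number of free pairs. By Step 4, $F$ requires that, for every $D$, no silent copy created for $D$ has its identity in $Q_D$. On $E_1\cap E_2$, inequality (4) gives
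$$
\Pr(F\mid\mathcal G)\le\prod_D\Big(1-\frac{|Q_D|}N\Big)^{K/2}
\le\exp\Big(-\frac{KqG}{16NB}\Big)\le e^{-5/2}<\frac14 .
$$
Therefore $\Pr(F)\le1/2$.

**Step 6: The expectation.** Outside $F$, we have $\max\{G-V(I),0\}\le G-\theta+3c$. On $F$, inequality (2) gives the larger bound $G+c$. Using $\theta\ge8c$,
$$
\mathbb E\max\{G-V(I),0\}\le G-\frac\theta2+2c\le G-\frac\theta4=\alpha G .
$$
This proves part 2.

### A.3 The pool is small

Every copy of rank $0$ was created for a dyadic interval containing the current round. There are at most $KJ$ such copies.

Fix $j\in[J]$. List the coins tossed on promotion to rank $j$ chronologically, breaking ties by order of creation. There are at most $2KT$ tosses, and each is heads with probability $1/(16J)$ given all earlier ones.

At the end of a round, every copy of rank $j$ reached that rank after the most recent round with a $j$-reset, if there was one. All tosses at rank $j$ since that round, or since the start, were tails. So if more than $n$ copies have rank $j$, the list contains $n$ consecutive tails. This has probability at most $2KTe^{-n/(16J)}$. A union bound over $j$ gives the claimed pool size.

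A copy stores an identity, a rank, a deadline, a weight that is a multiple of $\varepsilon$ in $[0,1]$, and a score that is a multiple of $1/T$ in $[-bT,bT]$. These take $O(\log(NKT))$ bits. This proves part 3. ∎

## B Proof of Proposition 1

Take $J+2\le K\le N+J+2$, so that $J$, $a$ and $c$ are all $O(\lambda)$. Set
$$
M=\big\lceil480J\ln(2NT^3/\delta)\big\rceil,\qquad n=\big\lceil16J\ln(4KTJM/\delta)\big\rceil .
$$
Both numbers are $O(\lambda^2)$. Let $w_t^{(0)}=e_1$. For $r=1,\dots,M$, let $w^{(r)}$ be the output of Algorithm 1 with teacher $w^{(r-1)}$ and independent randomness. We first analyze this stack without a memory cap.

**Regret.** Fix $I$ and $q$, write $G_r=R_{I,q}(w^{(r)})$, and define
$$
Z_r=G_r\,\mathbf 1\{G_0,\dots,G_r\ge\beta_q\}.
$$
Conditioning on all randomness of the levels below $r$ fixes the whole sequence $w^{(r-1)}$. It leaves the randomness of level $r$ untouched. Part 2 of Lemma 1 therefore gives $\mathbb EZ_r\le\alpha\,\mathbb EZ_{r-1}$.

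Since $Z_0\le bT$ and $\beta_q\ge b$, Markov's inequality yields
$$
\Pr(Z_M>0)=\Pr(Z_M\ge\beta_q)\le T\alpha^M\le\frac\delta{2NT^2}.
$$
If $Z_M=0$, some level has $G_r<\beta_q$. Part 1 of Lemma 1 then gives $G_M\le\beta_q+Mc$. There are at most $NT^2$ pairs $(I,q)$. With probability at least $1-\delta/2$, all of them satisfy
$$
R_{I,q}(w^{(M)})\le\beta_q+Mc=O\Big(\frac{\lambda^2N}{qK}+\lambda^3\Big). \tag{8}
$$

**Memory.** By part 3 of Lemma 1, with probability at least $1-\delta/2$ no level ends a round with more than $J(K+n)$ copies. If this cap is ever exceeded, the learner discards its pools and plays $e_1$ from then on. The capped learner satisfies (8) with probability at least $1-\delta$, and it always uses
$$
O\big(MJ(K+n)\lambda\big)=O(K\lambda^4+\lambda^6)
$$
bits.

Choose $K=\min\{\lfloor c_0S/\lambda^4\rfloor,\,N+J+2\}$ for a small absolute constant $c_0>0$. When $S\ge C\lambda^6$, we have $K\ge J+2$ and the memory is at most $S$. Substituting $K$ into (8) proves the proposition. ∎

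## C Proof of Theorem 1

### C.1 Upper bound

Put $x_{t,i}=e^{-\eta\ell(f_{t,i},y_t)}$ and $\bar x_t=\frac1N\sum_ix_{t,i}$. If $\bar x_t=0$, set $z_t=0$. All experts have infinite loss in such a round, so the claim is trivial for intervals containing it. Otherwise set
$$
z_{t,i}=\ln N-\ln\Big(\Big(1-\frac1T\Big)\frac{x_{t,i}}{\bar x_t}+\frac1T\Big).
$$
The argument of the second logarithm lies in $[1/T,N]$, so $z_{t,i}\in[0,b]$. The sequence $z$ is oblivious.

Run the learner of Proposition 1 on $z$. In round $t$, predict according to (1) with the weights $(1-1/T)w_{t,i}+1/(NT)$. Then
$$
\eta\,\ell(\hat f_t,y_t)\le-\ln\Big(\Big(1-\frac1T\Big)\langle w_t,x_t\rangle+\frac{\bar x_t}T\Big)=\operatorname{mix}(w_t,z_t)-\ln(N\bar x_t).
$$
For every expert $i$, the definition of $z_{t,i}$ gives
$$
z_{t,i}-\ln(N\bar x_t)\le\eta\,\ell(f_{t,i},y_t)-\ln\Big(1-\frac1T\Big)\le\eta\,\ell(f_{t,i},y_t)+\frac2T .
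$$
Sum both inequalities over $I$, and take the $q$-th smallest value over $i$ on each side of the second. This yields
$$
\eta\widehat L(I)\le\eta L_{(q)}(I)+R_{I,q}(w)+2 .
$$
Proposition 1 now gives the high-probability bound. Since $R_{I,q}(w)\le bT$ always, the failure event adds at most $b$ to its expectation when $\delta=1/T$.

### C.2 Lower bound

It suffices to treat $q=1$. For general $q$, take an instance with $\lfloor N/q\rfloor$ experts and repeat each expert at least $q$ times. We use a random instance and prove the bound for every fixed value of the learner's random bits. Averaging then gives a fixed sequence with the required expected regret.

**The instance.** In each round draw $A\in\{-1,1\}^N$ uniformly, and let expert $j$ predict $1/2+A_j/4$. Under $P_i$, the outcome $y\in\{0,1\}$ equals $1$ with probability $1/2+A_i/4$. Rounds are independent given $i$. The index $i$ is drawn uniformly once, and $\bar P$ denotes the resulting mixture.

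Under the reference law $P_0$, the outcome is uniform and independent of $A$. The signs $\chi_j=A_j(2y-1)$ are then independent and uniform. The one-round density of $P_i$ with respect to $P_0$ is $1+\chi_i/2$.

**The state carries little information.** Let $\sigma_t$ be the learner's state after round $t$. Fix a value of $\sigma_{t-1}$, and let $\mu_i=\mathbb E_0[\chi_i\mid\sigma_t]$, where $\chi_i$ refers to round $t$. The likelihood ratio of $\sigma_t$ under $P_i$ and $P_0$ is $1+\mu_i/2$, and $\mathbb E_0\mu_i=0$.

For $x\ge-1/2$ we have $-\ln(1+x)\le-x+x^2$. Together with Pinsker's inequality, this gives
$$
\mathrm{KL}\big(P_0(\sigma_t\mid\sigma_{t-1})\,\|\,P_i(\sigma_t\mid\sigma_{t-1})\big)
\le\frac14\mathbb E_0\mu_i^2\le\frac12\mathsf I_0(\chi_i;\sigma_t),
$$
where $\mathsf I_0$ is mutual information under $P_0$ with $\sigma_{t-1}$ fixed. The signs are independent, so $\sum_i\mathsf I_0(\chi_i;\sigma_t)\le S\ln2$.

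The states form a Markov chain under each $P_i$ and under $P_0$. The chain rule and data processing therefore give
$$
\frac1N\sum_i\mathrm{KL}\big(P_0(\sigma_{t-1})\,\|\,P_i(\sigma_{t-1})\big)\le\frac{tS}{2N}.
$$
By Pinsker's and Jensen's inequalities, the average total variation distance between these laws is at most $\frac12\sqrt{tS/N}$. The one-round law of $(A,y)$ under $\bar P$ is within total variation distance
$$
\frac12\mathbb E_0\Big|\frac1{2N}\sum_i\chi_i\Big|\le\frac1{4\sqrt N}
$$
of its law under $P_0$. Under each $P_i$, the data of round $t$ are independent of $\sigma_{t-1}$. By the triangle inequality, the laws of $(\sigma_{t-1},A_t,y_t)$ under $\bar P$ and $P_0$ are within total variation distance $\sqrt{tS/N}$.

**The regret.** Let $p_t=\bar P(y_t=1\mid\sigma_{t-1},A_t)$. The guess $\mathbf 1\{p_t\ge1/2\}$ is correct with probability $1/2+\mathbb E|p_t-1/2|$ under $\bar P$. It is correct with probability $1/2$ under $P_0$. Hence
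$$
\mathbb E|p_t-1/2|\le\sqrt{tS/N}.
$$

Let $\phi(p)$ be the smallest expected loss for a Bernoulli$(p)$ outcome. This is the binary entropy for the log loss and $p(1-p)$ for the squared loss. In both cases $\phi$ is concave and nonnegative, and
$$
\phi(1/2)\ge\tfrac14,\qquad\phi(1/4)=\phi(3/4)\le\tfrac78\phi(1/2).
$$
Concavity gives $\phi(p)\ge(1-2|p-1/2|)\phi(1/2)$. For $t\le N/(1024S)$, the learner's expected loss in round $t$ is therefore at least $\frac{15}{16}\phi(1/2)$. Expert $i$ has expected loss $\phi(1/4)$, so each such round contributes at least $1/64$ to the expected regret against $i$.

In every other round the contribution is nonnegative, because expert $i$ predicts the true conditional probability. The regret against the best expert is at least the regret against $i$, which proves the lower bound. ∎

## D Proof of Theorem 2

The learner runs in phases $k=0,1,\dots$ with $\eta_k=2^{-k}$. Each phase starts a fresh learner from Proposition 1, with memory $S/2$ and failure probability $\delta/(J+1)$, on the losses $z_t=\eta_k\ell_t$. The constant in $\Gamma$ is chosen so that $\Gamma\ge1$ bounds the regret in that proposition for $q=1$.

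In phase $k$, define
$$
\gamma_t=\langle w_t,\ell_t\rangle-\frac{\operatorname{mix}(w_t,\eta_k\ell_t)}{\eta_k}.
$$
Jensen's inequality gives $\gamma_t\in[0,1]$. The inequality $e^x\le1+x+x^2$ for $x\le1$ gives
$$
\gamma_t=\frac1{\eta_k}\ln\sum_iw_{t,i}e^{\eta_k(\langle w_t,\ell_t\rangle-\ell_{t,i})}\le\eta_k\operatorname{Var}_{i\sim w_t}(\ell_{t,i}). \tag{9}
$$
The learner adds up the values $\gamma_t$ of the current phase, each rounded down to a multiple of $1/T$. It ends the phase once this sum reaches $\Gamma/\eta_k$. The counter and the phase index take $O(\lambda)$ bits.

Let $\kappa$ be the last phase. If $\kappa\ge1$, phase $\kappa-1$ was completed, so (9) implies
$$
2^{\kappa-1}\le\sqrt{\mathcal V/\Gamma}\le\sqrt T . \tag{10}
$$
In particular, there are at most $J+1$ phases.

Given the history at the start of a phase, the remaining loss sequence is fixed, and we may pad it with zeros to length $T$. Proposition 1 covers all intervals, so it also covers the random end of the phase. With probability at least $1-\delta$, its guarantee holds in every phase.

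On this event, the regret in phase $k$ against any expert is at most
$$
\frac\Gamma{\eta_k}+\sum_{t\in\text{phase }k}\gamma_t\le\frac{2\Gamma}{\eta_k}+2\le4\Gamma2^k .
$$
The additive $2$ accounts for the last round and for rounding. Summing over the phases and using (10) gives
$$
\rho:=\sum_t\langle w_t,\ell_t\rangle-L^*\le8\Gamma2^\kappa\le16\sqrt{\Gamma\mathcal V}+8\Gamma .
$$

Since the losses lie in $[0,1]$, we have $\mathcal V\le\sum_t\langle w_t,\ell_t\rangle=L^*+\rho$. Solving the resulting quadratic inequality gives $\rho=O(\sqrt{\Gamma L^*}+\Gamma)$.

In the i.i.d. case, the bound applies conditionally on the loss sequence. Let $\bar\rho$ be the expected regret against $i^*$. We have
$$
\operatorname{Var}_{i\sim w_t}(\ell_{t,i})\le\sum_iw_{t,i}(\ell_{t,i}-\ell_{t,i^*})^2\le1-w_{t,i^*}.
$$
Since $w_t$ is independent of $\ell_t$, it follows that
$$
\bar\rho\ge\Delta\sum_t\mathbb E(1-w_{t,i^*})\ge\Delta\,\mathbb E\mathcal V .
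$$
With $\delta=1/T$, Jensen's inequality yields $\bar\rho\le16\sqrt{\Gamma\bar\rho/\Delta}+8\Gamma+1$. As $\Delta\le1$, this gives $\bar\rho=O(\Gamma/\Delta)$. ∎
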